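\documentclass[11pt, reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\off}{\mathrm{off}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Lip}{\mathrm{Lip}}

\begin{document}
\title[The critical mixing rate]{The critical mixing rate for parametric inference of hidden discrete-time diffusion processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a discrete-time diffusion with Gaussian innovations, observed with additive noise of known density. Its coefficients are measurable in the state and smooth in a finite-dimensional parameter, and the noiseless model is regular and identifiable. The known proof of $\sqrt n$-consistency of the deconvolution contrast estimator requires the hidden chain to be polynomially ergodic of order larger than $1$. We show that the critical order for the existence of a $\sqrt n$-consistent estimator is $1/2$.

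If the order exceeds $1/2$, uniformly in the parameter, and the Fourier transform of the noise does not vanish, then a clipped contrast estimator is $\sqrt n$-consistent. For every order below $1/2$ and every noise density, we construct a model whose drift is affine in a real parameter, and in which the rate $\sqrt n$ is attained without noise. With noise, every estimator has, at some fixed parameter and along a subsequence of sample sizes, an error of at least a negative power of $\log n$ with non-vanishing probability.
\end{abstract}

\maketitle

\section{Introduction}

We are interested in the limits of parametric estimation in the model
\begin{equation}\label{mod}
\left\lbrace\begin{array}{l}
Y_i=X_i+\varepsilon_i,\\
X_{i+1}=b_\theta(X_i)+\sigma_\theta(X_i)\eta_{i+1},
\end{array}\right.
\end{equation}
in which the chain $(X_i)$ is stationary and only $Y_1,\dots,Y_n$ are available. The laws of the errors $\varepsilon_i$ and of the innovations $\eta_i$ are known. The measurable functions $b_\theta$ and $\sigma_\theta$ are known except for $\theta\in\Theta\subset\R^p$.

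El Kolei and Pelgrin \cite{EP}, extending \cite{EK}, estimate $\theta$ by minimizing a deconvolution contrast. Their theorem on $\sqrt n$-consistency and asymptotic normality is stated for an $\alpha$-mixing chain, with no rate. Its proof rests on a central limit theorem (Lemma 2 in \cite{EP}) which does involve a rate. If the chain approaches equilibrium at the speed $n^{-\gamma}$ and the gradient of the contrast has a moment of order $2+\delta$, that theorem requires $\gamma>1+2/\delta$. For $\gamma<1$ the central limit theorem can fail even for bounded functions of a Markov chain \cite{Da}. This is an obstacle for empirical averages, but it says nothing about other estimators. Indeed, when $X_i$ itself is observed the score is a martingale, and no mixing rate is needed.

In this work we ask how much mixing the noise makes necessary, whatever the estimator. We take Gaussian innovations, and we assume that the noiseless model is regular and identifiable. The critical value is then $\gamma=1/2$.

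\begin{itemize}
\item If $\gamma>1/2$, uniformly in $\theta$, and the Fourier transform of the noise does not vanish, there is a uniformly $\sqrt n$-consistent estimator (Theorem \ref{upper}).
\item For every $\gamma<1/2$ and every noise density, there is a model of the form
\begin{equation}\label{lin}
X_{i+1}=b(X_i)+\sigma(X_i)\big(\theta\,c(X_i)+\eta_{i+1}\big),\qquad 1\le c\le\sqrt2,
\end{equation}
in which no estimator attains a polynomial rate at every $\theta$ (Theorem \ref{lower}).
\end{itemize}

The second statement is our main result. In \eqref{lin} each transition carries a Fisher information of at least one, and the noise can be Gaussian, Laplace or log chi-squared. The information disappears through cancellation. During rare excursions of length about $m$, the chain measures $\theta$ with precision about $m^{-1/2}$. It then behaves so as to compensate the visible effect that $\theta$ has the rest of the time. This is possible when these excursions fill a fraction of time much larger than $m^{-1/2}$, which explains the exponent.

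As far as we know, the earlier $\sqrt n$ results for deconvolution estimators in \eqref{mod} all assume summable dependence coefficients. This includes the work of Dedecker, Samson and Taupin \cite{DST}, who allow an unknown innovation law when $\sigma_\theta$ is constant. The classical theorems on asymptotic normality of the maximum likelihood estimator concern uniformly ergodic hidden chains \cite{BRR,DMR}. For transition densities bounded above and below, Douc \cite{Do} shows that the limiting Fisher information is non-singular as soon as that of finitely many observations is. This is the closest predecessor of Theorem \ref{upper}. Consistency holds much more generally \cite{DMOH}, and the maximizers of the limiting likelihood are identified in \cite{DRS}, where a polynomially ergodic example is treated. These two papers give no rate. We know of no earlier lower bound which locates the mixing rate needed in a regular model of the form \eqref{mod}.

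Several of our tools are borrowed. The estimator combines the empirical characteristic function \cite{Fe}, Huber's clipping \cite{Hu} and the Cantor-like blocks of \cite{MPR}. Stationary expectations are differentiated by the likelihood ratio method \cite{GL}. The example uses moment matching, as in \cite{LNS}, the simulation of one coin from another, as in \cite{KO}, and the elimination of randomization, as in \cite{DWW}. Its particular feature is that the matched mixtures are produced by the hidden chain itself, at infinitely many scales.

\medskip
\textbf{Organization of this paper.} The assumptions are listed in Section \ref{assum}. Section \ref{estim} introduces the clipped contrast estimator and gives its rate. Section \ref{example} states the lower bound and discusses its scope. Complete proofs are in Appendix \ref{app}.

\section{General setting and assumptions}\label{assum}

\subsection{Notations}

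We write $|\cdot|$ for the maximum norm of a vector and $\|\cdot\|$ for the total variation norm of a real or complex measure. The transition kernel of $(X_i)$ is $Q_\theta$, and $\PP_\theta$, $\E_\theta$ refer to the stationary process. The standard Gaussian density and distribution function are $\varphi$ and $\Phi$. Both are extended to entire functions. We set $\mathbf Y_i=(Y_i,Y_{i+1})$. The letter $C$ denotes a constant that may change from line to line.

\subsection{Assumptions}

\begin{itemize}
\item[\textbf{A0}] $\Theta\subset\R^p$ is compact and convex, with non-empty interior.
\item[\textbf{A1}] The errors are i.i.d., independent of the chain, with a density $f_\varepsilon$ whose Fourier transform does not vanish.
\item[\textbf{A2}] The innovations are i.i.d. $\cN(0,1)$, and $\eta_{i+1}$ is independent of $(X_j)_{j\le i}$.
\item[\textbf{A3}] For every $x$, the maps $\theta\mapsto b_\theta(x)$ and $\theta\mapsto\sigma_\theta(x)>0$ are continuously differentiable, and
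\[
\sup_{\theta,x}\frac{|\nabla_\theta b_\theta(x)|+|\nabla_\theta\sigma_\theta(x)|}{\sigma_\theta(x)}<\infty .
\]
\item[\textbf{A4}] If $\theta\ne\theta'$, then $(b_\theta,\sigma_\theta)\neq(b_{\theta'},\sigma_{\theta'})$ on a set of positive Lebesgue measure. For every $\theta$ and every $e\in\R^p\setminus\{0\}$, we have $(e\cdot\nabla_\theta b_\theta,\,e\cdot\nabla_\theta\sigma_\theta)\ne0$ on such a set.
\item[\textbf{C}$(\gamma)$] Each $Q_\theta$ has an invariant density $f_\theta$. There is a function $M$ such that $\sup_\theta\int Mf_\theta<\infty$ and
\[
\|Q_\theta^n(x,\cdot)-f_\theta\|\le M(x)\,n^{-\gamma}\qquad\text{for all }\theta,\ x\text{ and }n\ge1 .
\]
\end{itemize}

Assumptions \textbf{A2}--\textbf{A4} concern the noiseless model only. Since $f_\theta>0$, they imply that this model is identifiable, with a finite and non-singular Fisher information. Assumption \textbf{C}$(\gamma)$ is the polynomial case of condition \textbf{(C)} in \cite{EP}, taken uniformly in $\theta$. We assume no smoothness in $x$, and no integrability of a ratio of Fourier transforms.

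\section{Clipped contrast estimator}\label{estim}

\subsection{The contrast function}

In this section we assume \textbf{A0}--\textbf{A4} and \textbf{C}$(\gamma)$ with $\gamma>1/2$. Finitely many frequencies are then enough to determine the parameter in a stable way.

\begin{lemma}\label{embed}
There are $c_0>0$ and a map $F:\R^2\to[-1,1]^d$, with coordinates of the form $\cos(u\cdot\mathbf y)$ or $\sin(u\cdot\mathbf y)$, such that $\mu(t)=\E_tF(\mathbf Y_1)$ is continuously differentiable and
\[
|\mu(t)-\mu(t')|\ge c_0|t-t'|\qquad\text{for all }t,t'\in\Theta .
\]
\end{lemma}

The proof is in Appendix \ref{response}.

\begin{definition}[Clipped contrast]
Fix an integer $k_0\ge1$. Let $\ell_0=2$ and $\ell_k=2\ell_{k-1}+\lceil2^k/k^2\rceil$. Let
\[
\tau_k=2^k\quad(k\le k_0),\qquad \tau_k=2^{k_0+3(k-k_0)/4}\quad(k>k_0).
\]
For $t\in\Theta$ we define functions $H_k^t$ of $\ell_k$ consecutive observations, starting from $H^t_0=F-\mu(t)$. Let $G_k^t$ be the sum of the values of $H^t_{k-1}$ on the first $\ell_{k-1}$ and on the last $\ell_{k-1}$ observations. Set $H_k^t=G_k^t$ for $k\le k_0$, and
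\[
H_k^t=\mathrm{cl}_k(G_k^t)-e_k(t),\qquad e_k(t)=\E_t\,\mathrm{cl}_k(G_k^t)\qquad\text{for }k>k_0,
\]
where $\mathrm{cl}_k$ projects each coordinate onto $[-\tau_k,\tau_k]$.
\end{definition}

Note that $2^k\le\ell_k\le C2^k$.

\begin{definition}[Minimum contrast estimator]
Let $\widetilde\theta_n$ minimize $|\frac1{n-1}\sum_{i<n}F(\mathbf Y_i)-\mu(t)|$ over $t\in\Theta$, and let $k_n$ be the largest $k$ with $\ell_k\le n$. The estimator $\widehat\theta_n$ is a measurable minimizer of $|H^t_{k_n}(Y_1,\dots,Y_{\ell_{k_n}})|$ over
\[
\{t\in\Theta:\ |t-\widetilde\theta_n|\le n^{-1/4}/\log n\}.
\]
\end{definition}

\subsection{Asymptotic properties}

\begin{theorem}\label{upper}
Assume \textbf{A0}--\textbf{A4} and \textbf{C}$(\gamma)$ with $\gamma>1/2$. If $k_0$ is large enough, depending on the model only, then
\[
\lim_{R\to\infty}\ \limsup_{n\to\infty}\ \sup_{\theta\in\Theta}\ \PP_\theta\big(\sqrt n\,|\widehat\theta_n-\theta|>R\big)=0 .
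\]
\end{theorem}

\begin{proof}[Sketch of proof]
Clipping brings the variance down to order $n$. The point is to check that it does not also remove the dependence on $\theta$. The first clipped blocks have length about $m=2^{k_0}$, and for $\gamma<1$ they are clipped with probability at most about $m^{-\gamma}$. The score of such a block has size $\sqrt m$. The derivative lost per observation is therefore about $m^{1/2-\gamma}$, which is small. The full proof is in Appendix \ref{proofupper}.
\end{proof}

\section{Lower bound: a model with an affine parameter}\label{example}

\subsection{The example}

\begin{theorem}\label{lower}
Let $0<\gamma<1/2$ and let $D>16/(1-2\gamma)$ be an integer. Let the errors be i.i.d., independent of the chain, with any density $f_\varepsilon$. There are measurable functions $b$, $\sigma>0$ and $c:\R\to[1,\sqrt2]$ such that the model \eqref{lin}, with $\Theta=[-1,1]$, satisfies \textbf{A0}, \textbf{A2}--\textbf{A4} and \textbf{C}$(\gamma)$, and has the following properties.
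\begin{enumerate}
\item There is an unbiased estimator based on $X_0,\dots,X_n$ whose variance is at most $1/n$.
\item For every sequence of estimators $T_n=T_n(Y_1,\dots,Y_n)$ there is $\theta\in(-1,1)$, not depending on $n$, such that
\[
\limsup_{n\to\infty}\ \PP_\theta\big(|T_n-\theta|\ge(\log n)^{-4D}\big)\ \ge\ \frac12 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Sketch of proof]
Suppose that we have a model in which the law of $m^2$ observations is a bounded holomorphic function of the parameter on a disc of radius $1/N$, where $m=N^D$. Cut time into windows of mean length $m$, and run this model with an independent random parameter in each window. This parameter equals $\theta$ with probability $1-\lambda$, where $\lambda=N^8m^{-1/2}$. Otherwise it is drawn from a law, computed from an estimate of $\theta$, which makes the first $N$ moments of the mixture almost free of $\theta$. The law of $e^{N/4}$ observations is then a bounded holomorphic function of $\theta$ on a disc of radius $m^{-2}$.

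The new model needs additional memory only during a fraction $O(\lambda)$ of the time, and this memory can be written in the fine digits of $X_i$. We repeat the operation infinitely often. The full proof is in Appendices \ref{automata}--\ref{prooflower}.
\end{proof}

The two theorems give the threshold at once.

\begin{corollary}
Fix a noise density satisfying \textbf{A1}, and $0<a\le1/2$. Consider the statement: every model \eqref{mod} satisfying \textbf{A0}--\textbf{A4} and \textbf{C}$(\gamma)$ admits estimators $T_n$ such that $n^a(T_n-\theta)$ is tight under each $\PP_\theta$. This statement is true for $\gamma>1/2$ and false for $0<\gamma<1/2$.
\end{corollary}

\subsection{Summary and Conclusions}

For regular hidden diffusions with Gaussian innovations, the order of ergodicity needed for the rate $\sqrt n$ can be lowered from above $1$ to above $1/2$, by changing the estimator. It cannot be lowered below $1/2$, for any estimator and any noise density. In particular, $\alpha$-mixing and regularity of the noiseless model do not ensure any polynomial rate.

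We have not settled the case $\gamma=1/2$, and Theorem \ref{upper} gives a rate but no limit law. In Theorem \ref{lower} the coefficients depend on the noise density, they are discontinuous in $x$, and $\sigma$ is not bounded away from zero. We do not claim that this example satisfies Assumptions A6--A10 of \cite{EP}, which concern the particular contrast used there.

\begin{thebibliography}{99}
\bibitem{BRR} P. J. Bickel, Y. Ritov and T. Ryd\'en. Asymptotic normality of the maximum-likelihood estimator for general hidden Markov models. \emph{Ann. Statist.} 26 (1998), 1614--1635.
\bibitem{Da} Yu. A. Davydov. Mixing conditions for Markov chains. \emph{Theory Probab. Appl.} 18 (1973), 312--328.
\bibitem{DST} J. Dedecker, A. Samson and M.-L. Taupin. Estimation in autoregressive model with measurement error. \emph{ESAIM Probab. Stat.} 18 (2014), 277--307.
\bibitem{Do} R. Douc. Non singularity of the asymptotic Fisher information matrix in hidden Markov models. arXiv:math/0511631 (2005).
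\bibitem{DMOH} R. Douc, E. Moulines, J. Olsson and R. van Handel. Consistency of the maximum likelihood estimator for general hidden Markov models. \emph{Ann. Statist.} 39 (2011), 474--513.
\bibitem{DMR} R. Douc, E. Moulines and T. Ryd\'en. Asymptotic properties of the maximum likelihood estimator in autoregressive models with Markov regime. \emph{Ann. Statist.} 32 (2004), 2254--2304.
\bibitem{DRS} R. Douc, F. Roueff and T. Sim. The maximizing set of the asymptotic normalized log-likelihood for partially observed Markov chains. arXiv:1509.09048 (2015).
\bibitem{DWW} A. Dvoretzky, A. Wald and J. Wolfowitz. Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. \emph{Ann. Math. Statist.} 22 (1951), 1--21.
\bibitem{EK} S. El Kolei. Parametric estimation of hidden stochastic model by contrast minimization and deconvolution. \emph{Metrika} 76 (2013), 1031--1081.
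\bibitem{EP} S. El Kolei and F. Pelgrin. Parametric inference of hidden discrete-time diffusion processes by deconvolution. arXiv:1512.08193 (2015).
\bibitem{Fe} A. Feuerverger. An efficiency result for the empirical characteristic function in stationary time-series models. \emph{Canad. J. Statist.} 18 (1990), 155--161.
\bibitem{GL} P. W. Glynn and P. L'Ecuyer. Likelihood ratio gradient estimation for stochastic recursions. \emph{Adv. in Appl. Probab.} 27 (1995), 1019--1053.
\bibitem{Hu} P. J. Huber. Robust estimation of a location parameter. \emph{Ann. Math. Statist.} 35 (1964), 73--101.
\bibitem{KO} M. S. Keane and G. L. O'Brien. A Bernoulli factory. \emph{ACM Trans. Model. Comput. Simul.} 4 (1994), 213--219.
\bibitem{LNS} O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113 (1999), 221--253.
\bibitem{MPR} F. Merlev\`ede, M. Peligrad and E. Rio. Bernstein inequality and moderate deviations under strong mixing conditions. In \emph{High Dimensional Probability V}, IMS Collections 5 (2009), 273--292.
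\bibitem{MT} S. P. Meyn and R. L. Tweedie. \emph{Markov Chains and Stochastic Stability}. Springer, 1993.
\end{thebibliography}

\section{Appendix}\label{app}

\subsection{Differentiability of the stationary law}\label{response}

Here and in Appendix \ref{proofupper}, the assumptions of Theorem \ref{upper} hold. Fix
\[
\tfrac12<g<\min(\gamma,1),\qquad \tfrac1{2g}<r<1,\qquad \kappa=rg-\tfrac12>0 .
\]
Let $U$ and $U'$ be bounded functions of $(X_i,\varepsilon_i)_{i\le0}$ and of $(X_i,\varepsilon_i)_{i\ge j}$ respectively, where $j\ge1$. By \textbf{C}$(\gamma)$,
\begin{equation}\label{cov}
|\mathrm{Cov}_\theta(U,U')|\le C\|U\|_\infty\|U'\|_\infty\, j^{-\gamma}.
\end{equation}

\begin{lemma}\label{resp}
For each $m\ge1$, the stationary law of $(X_0,\dots,X_m)$ is continuously differentiable in $\theta$ for the total variation norm. There is a constant $C$ such that, for all $m$ and all bounded functions $U$ of $(X_i,\varepsilon_i)_{0\le i\le m}$,
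\[
|\nabla_\theta\E_\theta U|\le C\|U\|_\infty\big(\sqrt m\;\PP_\theta(U\ne0)^r+m^{-\kappa}\big).
\]
\end{lemma}

\begin{proof}
The scores of the transitions,
\[
s_i=\frac{\nabla_\theta b_\theta}{\sigma_\theta}(X_{i-1})\,\eta_i+\frac{\nabla_\theta\sigma_\theta}{\sigma_\theta}(X_{i-1})\,(\eta_i^2-1),
\]
are martingale differences with $|s_i|\le C(1+\eta_i^2)$. By Burkholder's inequality, a sum of $j$ consecutive scores has $L^q$ norm at most $C_q\sqrt j$, for every $q<\infty$ and every initial law.

Fix $\theta_*\in\Theta$. Start the chain at time $-2^J$ with the density $f_{\theta_*}$, run it with $Q_\theta$, and call $\E^J_\theta$ the expectation. The density of the path up to time $m$ is pointwise $C^1$ in $\theta$, and its score is bounded in $L^2$. By Scheff\'e's lemma and uniform integrability, this density is $C^1$ as a map into $L^1$. Thus, for $\|U\|_\infty\le1$,
\begin{equation}\label{grad}
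\nabla_\theta\E^J_\theta U=\E^J_\theta\Big[U\sum_{-2^J<i\le m}s_i\Big].
\end{equation}

For $0\le j<J$, let $S_j$ be the sum of the $s_i$ over $-2^{j+1}<i\le-2^j$. Let $u_j(x)=\E^J_\theta[U\mid X_{-2^j}=x]-\E_\theta U$. Then $|u_j|\le\min(2,M2^{-jg})$. At time $-2^j$ the chain has made at least $2^j$ steps, so its law is within $C2^{-jg}$ of $f_\theta$. Hence $\E^J_\theta|u_j(X_{-2^j})|\le C2^{-jg}$. Since $S_j$ is centered, the Markov property and H\"older's inequality give
\[
|\E^J_\theta[US_j]|=|\E^J_\theta[u_j(X_{-2^j})S_j]|\le C2^{j/2}2^{-jgr}=C2^{-j\kappa}.
\]

So the indices $i\le-2^{j_0}$ contribute at most $C2^{-j_0\kappa}$ to \eqref{grad}. For fixed $j_0$, the contribution of the other indices converges to $\E_\theta[U\sum_{-2^{j_0}<i\le m}s_i]$ as $J\to\infty$, uniformly in $\theta$ and $U$. Therefore the laws and their derivatives both converge uniformly in total variation, which proves the first assertion. For the second, take $m\le2^{j_0}<2m$ and apply H\"older's inequality to the last expectation.
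\end{proof}

\begin{proof}[Proof of Lemma \ref{embed}]
By \textbf{A4} and the positivity of $f_\theta$, the law of $(X_0,X_1)$ determines $\theta$. Suppose that its derivative in a direction $e$ vanishes. Then so does the derivative of its marginal $f_\theta$. Hence $e\cdot s_1=0$ almost surely, and $e=0$ by \textbf{A4}.

By \textbf{A1} and the uniqueness theorem for Fourier transforms, the functions $\theta\mapsto\E_\theta e^{iu\cdot\mathbf Y_1}$, $u\in\R^2$, therefore separate points, and their derivatives do not all vanish in any direction. By compactness of the set of pairs $(\theta,e)$ with $|e|=1$, finitely many of them form a map whose derivative is injective everywhere. This derivative is uniformly continuous, so the required inequality holds when $|t-t'|$ is smaller than some $\delta>0$. Finitely many further frequencies deal with the compact set $\{|t-t'|\ge\delta\}$.
\end{proof}

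\subsection{Proof of Theorem \ref{upper}}\label{proofupper}

The constants $C$ in this proof do not depend on $k_0$.

\medskip
\emph{Variance.} We have $|H_k^t|\le2\tau_k$ and $\E_tH_k^t=\E_tG_k^t=0$. Clipping does not increase the variance. So, by \eqref{cov}, the variance $v_k$ of a coordinate of $G_k^t$ under $\PP_t$ satisfies $v_k\le2v_{k-1}+C\tau_{k-1}^22^{-kg}$, where we may put $v_0=1$. Since $1/2<g<1$,
\begin{equation}\label{var}
2^{-k}\,\E_t|G_k^t|^2\le C\sum_{j\ge0}\tau_j^22^{-j(1+g)}\le C2^{k_0(1-g)} .
\end{equation}
The same bound holds for $H^t_k$. For $k>k_0$, Chebyshev's inequality gives
\[
\delta_k:=\sup_t\PP_t\big(|G_k^t|\ge\tau_k/2\big)\le C2^{-k_0g}2^{-(k-k_0)/2}.
\]

\medskip
\emph{The centering terms vary little.} Let $R_k(x)=x-\mathrm{cl}_k(x)$. Then $e_k(t)=-\E_tR_k(G_k^t)$ and $|R_k(G_k^t)|\le4\tau_k$. Write $\Lip$ for Lipschitz constants in $t$, uniform in the observations, and put $\Lambda_k=2^{-k}\Lip(e_k)$. The recursion gives
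\begin{equation}\label{lip}
\Lip(G_k)\le2^k\Big(\Lip(\mu)+\sum_{k_0<j<k}\Lambda_j\Big).
\end{equation}
We use the decomposition
\[
e_k(t)-e_k(t')=(\E_{t'}-\E_t)R_k(G_k^t)+\E_{t'}\big[R_k(G_k^{t'})-R_k(G_k^t)\big].
\]
Lemma \ref{resp} applies to the first term. If $\Lip(G_k)<\infty$ and $t'$ is close to $t$, the last bracket vanishes unless $|G_k^t|\ge\tau_k/2$. Letting $t'\to t$ bounds the pointwise Lipschitz constant of $e_k$ at every $t$. Since $\Theta$ is convex, we obtain
\[
\Lambda_k\le C\tau_k2^{-k}\big(2^{k/2}\delta_k^r+2^{-k\kappa}\big)+\delta_k2^{-k}\Lip(G_k).
\]
Now $\tau_k\le2^k$, and
\[
\tau_k2^{-k/2}\delta_k^r\le C2^{-k_0\kappa}2^{-(k-k_0)(r/2-1/4)},\qquad r>1/2 .
\]
For large $k_0$, induction on $k$ with \eqref{lip} therefore yields
\begin{equation}\label{small}
\sum_{k>k_0}\Lambda_k\le C2^{-k_0\kappa}\le1,\qquad \Lip(G_k)\le C2^k .
\end{equation}

\medskip
\emph{Linearization.} The recursion for $H^t_{k_n}$ involves $2^{k_n-k}$ blocks $I$ of generation $k$. Unfolding it gives
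\[
H_{k_n}^t=\Sigma-2^{k_n}\mu(t)-\sum_{k_0<k\le k_n}\sum_I\big[R_k(G^t_{k,I})+e_k(t)\big],
\]
where $\Sigma$ does not depend on $t$. Let $\theta$ be the true parameter, and let $\widehat\delta_k$ be the proportion of blocks of generation $k$ with $|G_{k,I}^\theta|\ge\tau_k/2$.

Suppose that $|t-\theta|\le2n^{-1/4}/\log n$ and that $n$ is large. Since $\tau_k2^{-k}\ge n^{-1/4}$ for $k\le k_n$, we have $|G^t_{k,I}-G^\theta_{k,I}|\le\tau_k/2$. Hence $R_k$ vanishes at both arguments on the blocks not counted in $\widehat\delta_k$, and
\[
\big|2^{-k_n}(H^t_{k_n}-H^\theta_{k_n})+\mu(t)-\mu(\theta)\big|\le|t-\theta|\sum_{k_0<k\le k_n}(\Lambda_k+C\widehat\delta_k).
\]
For fixed $k$, \eqref{cov} shows that $\E_\theta|\widehat\delta_k-\E_\theta\widehat\delta_k|\to0$ uniformly in $\theta$. This quantity is at most $2\delta_k$, which is summable. Using \eqref{small}, choose $k_0$ such that $\sum_{k>k_0}(\Lambda_k+C\delta_k)\le c_0/4$. Then, with probability tending to one uniformly in $\theta$, all these $t$ satisfy
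\[
2^{-k_n}|H^t_{k_n}-H^\theta_{k_n}|\ge c_0|t-\theta|/2 .
\]

By \eqref{cov} and Lemma \ref{embed}, $\E_\theta|\widetilde\theta_n-\theta|^2\le Cn^{-g}$. As $g>1/2$, the point $\theta$ belongs to the set over which $\widehat\theta_n$ minimizes, again with probability tending to one uniformly. On these two events,
\[
c_0|\widehat\theta_n-\theta|/2\le2\cdot2^{-k_n}|H_{k_n}^\theta| .
\]
We conclude with \eqref{var} and $2^{k_n}\ge n/C$. \qed

\subsection{Automata and the induction step}\label{automata}

From now on $f_\varepsilon$, $\gamma$ and $D$ are as in Theorem \ref{lower}. In particular $D\ge17$.

An \emph{automaton} $\cA$ consists of a finite set $\cS$ of states, real numbers $b_s$, $\sigma_s>0$ and $c_s>0$ for $s\in\cS$, and a map $\chi:\R\to\cS$ which is constant on each interval of a finite partition. In state $s$ and with input $v$, it outputs
\[
X=b_s+\sigma_s\zeta,\qquad \zeta\sim\cN(c_sv,1),
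\]
emits the observation $X+\varepsilon$, and moves to the state $\chi(X)$. With constant input $\theta$, the outputs follow \eqref{lin} with $b(x)=b_{\chi(x)}$, $\sigma(x)=\sigma_{\chi(x)}$ and $c(x)=c_{\chi(x)}$.

Let $K_v(s;dy,s')$ be the joint law of the observation and of the next state. We define it for complex $v$ too, by giving $\zeta$ the density $\varphi(\cdot-c_sv)$. Kernels are multiplied by summing over the intermediate state and concatenating the observations. Thus $K_v^\ell$ describes $\ell$ observations and the final state. The norm
\[
\|K\|=\max_s\|K(s;\cdot)\|
\]
is submultiplicative, and $v\mapsto K_v$ is entire for this norm. For real $v$ we have $\|K_v\|=1$. In general we use
\begin{equation}\label{gauss}
\int_\R|\varphi(\zeta-v)|\,d\zeta=e^{(\mathrm{Im}\,v)^2/2}.
\end{equation}

\begin{proposition}\label{step}
There is $N_0=N_0(D)$ with the following property. Let $N\ge N_0$ be an integer, and put $m=N^D$ and $\lambda=N^8m^{-1/2}$. Let $Z\subset[0,1/2]$ be a finite set whose points are at least $1/N$ apart. Let $\cA$ be an automaton with $c_s^2\le2$ for all $s$, such that
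\begin{equation}\label{hyp}
\|K_v^\ell\|\le3\qquad\text{for }\ell\le m^2,\quad v\in\mathbb C,\quad \dist(v,Z)\le1/N .
\end{equation}
Then there is an automaton $\cA'$, with states $\cS'\supset\cS$ and the same coefficients on $\cS$, whose kernel $K'$ and map $\chi'$ satisfy the following.
\begin{enumerate}
\item[(a)] $\|(K'_\theta)^\ell\|\le3$ for $\ell\le e^{N/4}$ and all $\theta\in\mathbb C$ with $\dist(\theta,Z)\le m^{-2}$.
\item[(b)] Each $u\in\cS'\setminus\cS$ has $c_u^2=c_s^2+14N^{-2}$ for some $s\in\cS$.
\item[(c)] There is $T:\cS'\to[0,8m]$, vanishing on $\cS$, such that for every input in $[-1,1]$ the output $X$ of a state $s$ satisfies
\begin{align*}
&\PP\big(\chi'(X)\ne\chi(X)\big)\le2/m\quad\text{and}\quad\E\,T(\chi'(X))\le11\lambda&&\text{if }s\in\cS,\\
&\E\,T(\chi'(X))\le T(s)-1&&\text{if }s\notin\cS .
\end{align*}
\end{enumerate}
\end{proposition}

\subsection{Proof of Proposition \ref{step}}

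We first let a separate finite-state chain, the controller, choose the inputs of $\cA$. We then turn the pair into an automaton. All estimates below hold for $N$ large enough in terms of $D$.

\subsubsection{Interpolation weights}

Let $z_0,\dots,z_N\in[-N^{-4},N^{-4}]$ be the zeros of $z\mapsto\mathsf T_{N+1}(N^4z)$, where $\mathsf T_j$ is the Chebyshev polynomial. The Lagrange polynomials of these nodes are
\[
P_a(z)=\frac1{N+1}\Big(1+2\sum_{j=1}^N\mathsf T_j(N^4z_a)\mathsf T_j(N^4z)\Big)=\sum_{j=0}^Np_{a,j}z^j .
\]
For complex $x$ we have $|\mathsf T_j(x)|\le(|x|+\sqrt{1+|x|^2})^j\le e^{j|x|}$. Together with Cauchy's estimate, this gives
\begin{equation}\label{lag}
|P_a(z)|\le6\quad\text{for }|z|\le N^{-5},\qquad |p_{a,j}|\le6N^{5j}.
\end{equation}
For $x\in\R^N$ define
\begin{equation}\label{rho}
\rho_a(x)=\frac1{N+1}-\frac{1-\lambda}{\lambda}\sum_{j=1}^Np_{a,j}\,x_1\cdots x_j .
\end{equation}
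Since $\sum_aP_a=1$, these weights sum to one. Let $w=Nm^{-1/2}=\lambda N^{-7}$. If $|x|\le w$, the second term in \eqref{rho} is at most $12N^5w/\lambda=12N^{-2}$ in absolute value. So $(\rho_a(x))_a$ is then a probability vector. This is the step that forces $\lambda\gg m^{-1/2}$.

Let $\psi(v)=2\Phi(v/N^2)-1$ be the mean of the sign of an $\cN(v/N^2,1)$ variable. On the complex disc $|v|\le2$, the function $N^2\psi'$ tends uniformly to $\sqrt{2/\pi}$. Hence, on this disc,
\begin{equation}\label{psi}
\tfrac12N^{-2}|v-v'|\le|\psi(v)-\psi(v')|\le N^{-2}|v-v'| .
\end{equation}
For $\theta_*\in Z$, the inverse $\psi^{-1}$ is thus holomorphic on the disc of center $\psi(\theta_*)$ and radius $N^{-3}/2$. It maps this disc to within $1/N$ of $\theta_*$, and real points to real points. Also, the points of $\psi(Z)$ are more than $2w$ apart.

\subsubsection{The controller}

At each step, independently, an \emph{announcement} is made with probability $1/m$. Its type is \emph{active} with probability $\lambda$ and \emph{passive} otherwise. An announcement made at step $t$ is \emph{pending} during the steps $t,\dots,t+m-1$. It then yields a \emph{value}. This value is in force during the \emph{window} $[t+m,t'+m)$, where $t'$ is the time of the next announcement.

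The value of a passive announcement is the symbol $\star$. An active announcement is \emph{served} if fewer than $14N$ earlier active announcements are pending when it is made. At each of its $m$ pending steps, a served announcement receives the signs of $N$ new independent $\cN(\theta/N^2,1)$ variables. It thereby obtains $N$ independent averages $\bar S_1,\dots,\bar S_N$ of $m$ signs each.

Suppose that for some $\theta_*\in Z$, necessarily unique, the vector $x=(\bar S_j-\psi(\theta_*))_{j\le N}$ satisfies $|x|\le w$. Then the value is
\[
\psi^{-1}\big(\psi(\theta_*)+z_a\big)\quad\text{with probability }\rho_a(x).
\]
In all other cases, the value of an active announcement is $0$.

The input of $\cA$ is $0$ at every step at which an announcement is made. At the other steps it is the value in force, with $\star$ standing for $\theta$. The randomness of the controller is independent of the innovations and errors of $\cA$.

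The state $\xi$ of the controller records three things: whether an announcement is made at the current step, the value in force, and the list of pending announcements. This list includes their ages, their types, whether they are served, and the signs received so far. When the value in force is $\star$, we drop from the list the passive announcements that are not preceded by a pending active one, since they cannot change that value. The set $\Xi$ of states is finite.

We call $\off$ the state with no current announcement, value $\star$ and empty list. The transition from $\off$ does not depend on $\theta$. It leads to $\off$ with probability $1-1/m$, and otherwise to a state whose input is $0$.

Let $T_0(\xi)$ be the expected time needed to reach $\off$, with $T_0(\off)=0$. It depends only on the times and types of the announcements, so not on $\theta$. From any state, the controller is in $\off$ after $2m$ steps if there is an announcement among the first $m$ steps, none of the $2m$ steps has an active one, and the last step has none at all. This has probability at least $1-e^{-1}-2\lambda-1/m\ge1/2$. Thus $T_0\le4m$.

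Let $\xi'$ be the next state and $t_0=\E[T_0(\xi')\mid\off]$. The state reached from $\off$ by a passive announcement has the same transitions as $\off$. So $t_0\le(1+t_0)/m+4\lambda$. Altogether,
\begin{equation}\label{time}
T_0\le4m,\qquad \E[T_0(\xi')\mid\off]\le5\lambda,\qquad \E[T_0(\xi')\mid\xi]=T_0(\xi)-1\quad(\xi\ne\off).
\end{equation}

Let $\mathbf K_\theta$ be the kernel of the pair formed by $\cA$ and the controller, on $\cS\times\Xi$. It is entire in $\theta$. In the next two subsections we fix $\theta_*\in Z$ and $\theta\in\mathbb C$ with $|\theta-\theta_*|\le m^{-2}$, and we prove that
\begin{equation}\label{ideal}
\|\mathbf K_\theta^\ell\|\le2\qquad\text{for }\ell\le e^{N/4}.
\end{equation}

\subsubsection{Cancellation in one window}

Let $L=mN$. Fix a window of length at most $L$, in which at most $14N$ announcements are made, at given times. If its value is $v$, the kernel $K_W(v)$ of $\cA$ over this window is a product of copies of $K_0$ and of at most $14N+1$ powers of $K_v$. By \eqref{hyp}, the function
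\[
\Psi(z)=K_W\big(\psi^{-1}(\psi(\theta_*)+z)\big)
\]
is holomorphic for $|z|<N^{-3}/2$, with norm at most $3^{14N+1}$. For $|z|\le N^{-4}$ it differs from its Taylor polynomial of degree $N$ by at most $2\cdot3^{14N+1}(2/N)^{N+1}$. Interpolation reproduces that polynomial. So, by \eqref{lag},
\begin{equation}\label{interp}
\Big\|\Psi(z)-\sum_aP_a(z)\Psi(z_a)\Big\|\le e^{-2N}\qquad\text{for }|z|\le N^{-5}.
\end{equation}

Assume that the announcement which governs the window is served whenever it is active. Let $\bar K_W$ be the average of the kernel over its type, its signs and its value. Put $z=\psi(\theta)-\psi(\theta_*)$, so that $|z|\le m^{-2}$ by \eqref{psi}, and put $x=(\bar S_j-\psi(\theta_*))_{j\le N}$.

The complex weight of a configuration of the $mN$ signs has modulus at most $(1+2m^{-2})^{mN}\le2$ times its probability under $\theta_*$. By Hoeffding's inequality, the total variation of this complex law on $\{|x|>w\}$ is at most $4Ne^{-N^2/2}$. On that event the expression \eqref{rho} is bounded by $e^{O(N\log N)}$, and kernels with real inputs have norm one. We may therefore use the weights \eqref{rho} for all $x$, at the cost of an error at most $e^{-2N}$ in norm.

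The $x_j$ are independent with mean $z$. Hence the mean of $\rho_a(x)$ is
\[
\frac1{N+1}-\frac{1-\lambda}\lambda\big(P_a(z)-P_a(0)\big).
\]
Up to the error above, $\bar K_W$ thus equals
\[
(1-\lambda)\Psi(z)+\frac\lambda{N+1}\sum_a\Psi(z_a)-(1-\lambda)\sum_a\big(P_a(z)-P_a(0)\big)\Psi(z_a).
\]
By \eqref{interp}, this is within $2e^{-2N}$ of $(1-\lambda)\Psi(0)+\frac\lambda{N+1}\sum_a\Psi(z_a)$, which is a probability kernel. We conclude that
\begin{equation}\label{window}
\|\bar K_W\|\le1+e^{-N}.
\end{equation}

\subsubsection{Proof of \eqref{ideal}}

Fix the state at step $1$. Call $i\in[1,\ell]$ \emph{good} if three conditions hold: the interval $[i-3L,i+3L]$ is contained in $[2,\ell]$, it contains at most $14N$ announcements, and any $L$ consecutive steps in it contain an announcement. Call $i$ \emph{bad} otherwise, and let $B$ be the number of bad steps.

An announcement is \emph{regular} if it is made at a good step. All the others are irregular, including those pending at step $1$ and a possible one at step $\ell+1$. There are at most $B+m+1$ of them. We record three facts.
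\begin{enumerate}
\item[(i)] The window of a regular announcement lies in $[1,\ell]$, has length at most $L$, and contains at most $14N$ announcements. The state of the controller at step $\ell+1$ involves irregular announcements only.
\item[(ii)] An active announcement is served if it is regular, or if it is made while a regular one is pending. So whether an announcement is served never depends on the type of another announcement that is regular.
\item[(iii)] At most $2LB$ steps lie outside the regular windows. Indeed, if such a step $i$ is good, then the announcement which governs it is made at a bad step of $(i-m-L,i-m]$.
\end{enumerate}

Condition on the times of all announcements and on the types of the irregular ones. These variables have a probability law which does not depend on $\theta$. By (ii), the complex law of the remaining variables of the controller is a product, with one factor for each announcement. By \eqref{gauss}, the factor of an irregular announcement has total variation at most $e^{m^{-3}}$.

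Fix the variables of the irregular announcements, and integrate those of the regular ones. By (i), the final state of the controller is now fixed. What remains is a product of one kernel $\bar K_W$ for each regular window and one kernel $K_v$ for each other step, with $v$ real or equal to $\theta$. The latter kernels have norm at most $e^{m^{-4}}$, by \eqref{gauss} and $c_s^2\le2$. With \eqref{window} and (iii) we get
\[
\|\mathbf K_\theta^\ell\|\le\exp\big(\ell e^{-N}+2m^{-2}\big)\,\E e^{\beta B},\qquad \beta=3Lm^{-4}.
\]

At most $6L+1$ steps are bad because they are too close to an end of $[1,\ell]$. Any other step is bad with probability at most
\[
e^{-2N}+(6L+1)e^{-N}\le e^{-N/2}.
\]
Here the first term is Chernoff's bound for a binomial variable of mean at most $7N$. These events are independent along each residue class modulo $6L+1$. H\"older's inequality over the classes gives
\[
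\E e^{\beta B}\le e^{\beta(6L+1)}\Big(1+e^{-N/2}\big(e^{\beta(6L+1)}-1\big)\Big)^{\ell}.
\]
Since $\beta(6L+1)\to0$ as $N\to\infty$ and $\ell\le e^{N/4}$, this proves \eqref{ideal}.

\subsubsection{Drawing the output one step early}

An automaton can remember information only through its output. While the controller is not in $\off$, we therefore draw each output in advance. Let $x\mapsto[x]$ be rounding to a finite grid. Let $\cS'$ consist of $\cS$ and of the triples $(x,s',\xi)$, where $x$ is in the grid, $s'\in\cS$ and $\xi\ne\off$. We define two kernels.

The kernel $\mathsf A_\theta$ goes from $\cS\times\Xi$ to $\cS'$ and emits nothing. It sends $(s,\off)$ to $s$. For $\xi\ne\off$ it sends $(s,\xi)$ to $([X],\chi(X),\xi)$, where $X$ is the output of $s$ with the input prescribed by $\xi$.

The kernel $\mathsf B_\theta$ goes from $\cS'$ to $\cS\times\Xi$. On $s\in\cS$ it equals $\mathbf K_\theta((s,\off);\cdot)$. On $(x,s',\xi)$ it emits $x+\varepsilon$ and moves to $(s',\xi')$, where $\xi'$ is the next state of the controller.

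The product $\mathsf A_\theta\mathsf B_\theta$ differs from $\mathbf K_\theta$ only in that $[X]+\varepsilon$ is emitted instead of $X+\varepsilon$. Translation is continuous in $L^1$. So $\mathsf A_\theta\mathsf B_\theta\to\mathbf K_\theta$ in norm, uniformly in $|\theta|\le1$, as the grid becomes finer and wider. By \eqref{gauss}, both $\mathsf A_\theta$ and $\mathsf B_\theta$ have norm at most $e^{(\mathrm{Im}\,\theta)^2}$. Moreover,
\[
(\mathsf B_\theta\mathsf A_\theta)^\ell=\mathsf B_\theta(\mathsf A_\theta\mathsf B_\theta)^{\ell-1}\mathsf A_\theta .
\]
Only finitely many $\ell$ are involved. By \eqref{ideal} we can thus fix a grid for which
\begin{equation}\label{BA}
\|(\mathsf B_\theta\mathsf A_\theta)^\ell\|\le5/2\qquad\text{for }\ell\le e^{N/4},\quad\dist(\theta,Z)\le m^{-2}.
\end{equation}

The kernel $\mathsf B_\theta\mathsf A_\theta$ on $\cS'$ has the following form.
\begin{itemize}
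\item From $s\in\cS$, it draws the output $X$ of $s$ with input $\theta$ and emits $X+\varepsilon$. The next state is drawn from a law $\Pi(X,\cdot)$ with $\Pi(x,\chi(x))=1-1/m$. The rule $\Pi$ depends neither on $s$ nor on $\theta$, because the controller always leaves $\off$ for a state with input $0$.
\item From $u=(x,s',\xi)$, it emits $x+\varepsilon$. The next state depends on $\theta$ only through $14N^2$ variables $\cN(\theta/N^2,1)$ and one variable $\cN(c_{s'}\theta,1)$, all independent. They have a sufficient statistic $\zeta\sim\cN(c_u\theta,1)$, where $c_u^2=c_{s'}^2+14N^{-2}$. So the next state is drawn from a law $\Pi_u(\zeta,\cdot)$, and the rule $\Pi_u$ does not depend on $\theta$.
\end{itemize}
These descriptions hold for real $\theta$, and extend to complex $\theta$ by analytic continuation. The choice of $c_u$ gives (b).

\subsubsection{Removing the randomization}

Cut $[-j,j]$ into intervals of length $2^{-j}$. Split each interval into pieces labelled by the states $u'\in\cS'$, with lengths proportional to the integrals of $\Pi(\cdot,u')$ over it. Give any fixed label to the rest of $\R$. This defines step functions $\chi^{(j)}$ such that $\mathbf 1\{\chi^{(j)}=u'\}\to\Pi(\cdot,u')$ in the weak$^*$ topology of $L^\infty$. By approximation with simple functions,
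\[
\int\big(\mathbf 1\{\chi^{(j)}(x)=u'\}-\Pi(x,u')\big)h(x)\,dx\longrightarrow0
\]
in norm for every Bochner integrable $h$ with values in a Banach space. The convergence is uniform on compact sets of such $h$. We apply this to the $L^1(dy)$-valued functions
\[
h(x)=\sigma_s^{-1}\varphi\big((x-b_s)/\sigma_s-c_s\theta\big)f_\varepsilon(\cdot-x),\qquad s\in\cS,\quad|\theta|\le1 .
\]
For large $j$, replacing $\Pi$ by $\chi^{(j)}$ thus changes the kernel by as little as we wish. For real inputs, the probability that $\chi^{(j)}(X)\ne\chi(X)$ tends uniformly to $1/m$. In the same way, we replace each $\Pi_u$ by a step function $\chi_u(\zeta)$.

For the new states $u=(x,s',\xi)$, choose distinct numbers $b_u$ close to $x$. Choose next a large $R$. Finally choose $\sigma_u>0$ so small that the intervals $b_u+\sigma_u[-R,R]$ are disjoint and have small total length. Set
\[
\chi'(b_u+\sigma_u\zeta)=\chi_u(\zeta)\quad\text{for }|\zeta|\le R,\qquad \chi'=\chi^{(j)}\quad\text{outside these intervals}.
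\]
This defines an automaton $\cA'$.

For a state of $\cS$, the intervals carry an arbitrarily small part of the total variation of its output law. For a new state, the same is true of $\{|\zeta|>R\}$, and on the complement the output is arbitrarily close to $x$. Hence $\sup_{|\theta|\le1}\|K'_\theta-\mathsf B_\theta\mathsf A_\theta\|$ can be made arbitrarily small, and (a) follows from \eqref{BA}. The first inequality of (c) holds too.

Put $T=0$ on $\cS$ and $T(x,s',\xi)=2T_0(\xi)$. By \eqref{time}, the other two inequalities of (c) hold for $\mathsf B_\theta\mathsf A_\theta$, with $10\lambda$ and $T(s)-2$ on the right. They therefore hold for $\cA'$ if the approximation is close enough. \qed

\subsection{Proof of Theorem \ref{lower}}\label{prooflower}

\subsubsection{Construction of the model}

Let $N_1$ be a large integer, and set
\[
N_{k+1}=\lfloor e^{N_k/(8D)}\rfloor,\qquad m_k=N_k^D,\qquad\lambda_k=N_k^8m_k^{-1/2},\qquad m_0=1,
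\]
\[
Z_k=\Big\{\sum_{1\le j<k}\omega_jm_j^{-3}:\ \omega_j\in\{0,1\}\Big\}.
\]
By the choice of $D$, the number $m_k^\gamma\lambda_k=N_k^{8-D(1/2-\gamma)}$ is a negative power of $N_k$. So we can take $N_1\ge N_0$ large enough that $N_{k+1}\ge m_k^3$ for all $k\ge1$, that $14\sum_kN_k^{-2}\le1$, and that
\begin{equation}\label{budget}
\sum_{k\ge1}\big(18\,m_{k-1}^2/m_k+11\,m_k^\gamma\lambda_k\big)\le\tfrac14 .
\end{equation}
Then $Z_k\subset[0,1/2]$, and its points are at least $1/N_k$ apart.

Let $\cA_0$ have a single state $o$, with $b_o=0$ and $c_o=1$. As $\sigma_o\to0$, its kernel tends in norm to $f_\varepsilon(y)\,dy$, uniformly in $|v|\le1$. Fix $\sigma_o$ such that \eqref{hyp} holds for $(N_1,Z_1)$.

Let $\cA_k$, with states $\cS_k$ and map $\chi_k$, be obtained from $\cA_{k-1}$ by Proposition \ref{step} with $(N_k,Z_k)$. The induction can continue. Indeed $1\le c_s^2\le2$ by (b). Also (a) implies \eqref{hyp} for $(N_{k+1},Z_{k+1})$, because
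\[
m_{k+1}^2\le e^{N_k/4}\qquad\text{and}\qquad m_k^{-3}+1/N_{k+1}\le m_k^{-2}.
\]

Apply (c) to the state $o$. By the Borel--Cantelli lemma, $\chi_k(x)$ is eventually constant for Lebesgue almost every $x$. Let $\chi(x)\in\cS_\infty=\bigcup_k\cS_k$ be the limit, and let $\chi(x)=o$ where there is none. Define $b(x)=b_{\chi(x)}$, $\sigma(x)=\sigma_{\chi(x)}$ and $c(x)=c_{\chi(x)}$. For any input in $[-1,1]$, the output $X$ of a state of $\cS_k$ satisfies
\begin{equation}\label{agree}
\PP\big(\chi(X)\ne\chi_k(X)\big)\le\sum_{j>k}2/m_j\le3/m_{k+1}.
\end{equation}

Assumptions \textbf{A0} and \textbf{A2}--\textbf{A4} hold because $1\le c\le\sqrt2$. Property (1) holds for the estimator
\[
\frac1n\sum_{i=0}^{n-1}\frac{X_{i+1}-b(X_i)}{c(X_i)\sigma(X_i)}=\theta+\frac1n\sum_{i=0}^{n-1}\frac{\eta_{i+1}}{c(X_i)} .
\]

\subsubsection{Mixing property}

The states $s_i=\chi(X_{i-1})$ form a Markov chain on the countable set $\cS_\infty$. Put $m(o)=1$, and $m(s)=m_k$ for $s\in\cS_k\setminus\cS_{k-1}$. Let $T^{(k)}$ be the function given by (c) at stage $k$. For $a\in\{0,\gamma\}$ define $V_a(o)=0$ and
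\[
V_a(s)=\max_{\cS_{k-1}}V_a+m_k^a\,T^{(k)}(s),\qquad s\in\cS_k\setminus\cS_{k-1}.
\]
Then $V_a(s)\le9\,m(s)^{1+a}$.

By (c), under $\cA_k$ the function $V_a$ decreases in mean by at least $m_k^a$ from a state of $\cS_k\setminus\cS_{k-1}$. From a state of $\cS_{k-1}$, passing from $\cA_{k-1}$ to $\cA_k$ raises the mean of $V_a$ at the next step by at most the $k$th term of \eqref{budget}. Fatou's lemma gives, for the limit model and all $\theta\in[-1,1]$,
\begin{equation}\label{drift}
\E\big[V_a(s_{i+1})\mid s_i=s\big]\le V_a(s)-m(s)^a\,\mathbf 1\{s\ne o\}+\tfrac14 .
\end{equation}

We use two standard facts about a Markov kernel $P$ and finite functions $V,f\ge0$; see \cite[Chapters 11 and 14]{MT}. If $PV\le V-\delta$ outside a set, then the expected time to reach this set from a point $s$ outside it is at most $V(s)/\delta$. If $PV\le V-f+C$ everywhere, then every invariant probability $\pi$ satisfies $\pi(f)\le C$.

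With $a=0$, \eqref{drift} shows that $o$ is reached from every state and has a finite mean return time. So there is a unique invariant law $\pi_\theta$. The corresponding mixture of Gaussian output laws is an invariant density $f_\theta$ for $(X_i)$. With $a=\gamma$ we obtain
\begin{equation}\label{moment}
\sum_s\pi_\theta(s)\,m(s)^\gamma\le\tfrac54 .
\end{equation}

Run two independent copies of the chain of states, from $s$ and from $s'$. By \eqref{drift}, the sum of their values of $V_0$ decreases in mean by at least $1/2$ at each step, unless both are at $o$. They therefore meet in expected time at most $18(m(s)+m(s'))$. After $n$ steps, the distance between their laws is at most
\[
2\min\Big(1,\frac{18(m(s)+m(s'))}n\Big)\le36\,\big(m(s)^\gamma+m(s')^\gamma\big)\,n^{-\gamma}.
\]
Integrating $s'$ against $\pi_\theta$ and using \eqref{moment}, we get \textbf{C}$(\gamma)$ with $M(x)=C\,m(\chi(x))^\gamma$.

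The same bound shows that $\pi_\theta$ is the limit of the $n$-step laws from $o$, uniformly in $\theta$. These laws are continuous in $\theta$ because $c$ is bounded. Hence $\theta\mapsto\pi_\theta$ is uniformly continuous in total variation on $[-1,1]$.

\subsubsection{The lower bound}

Let $\nu$ be the law of $\sum_{k\ge1}\omega_km_k^{-3}$, where the $\omega_k$ are independent and uniform on $\{0,1\}$. It is carried by $[0,1/2]$. Let $n_k=\lfloor m_{k+1}^{1/2}\rfloor$.

Take two points $\theta,\theta'$ of the support of $\nu$ which differ only in the digit $\omega_k$. Then $|\theta-\theta'|=m_k^{-3}$, and both points are within $2m_k^{-3}$ of the same $\theta_*\in Z_k$. Let $K$ be the kernel of $\cA_k$. By (a), the holomorphic function $v\mapsto K_v^{n_k}-K_{\theta_*}^{n_k}$ has norm at most $6$ on the disc of center $\theta_*$ and radius $m_k^{-2}$. The Schwarz lemma gives
\[
\|K_\theta^{n_k}-K_{\theta'}^{n_k}\|\le24/m_k .
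\]

By \eqref{moment}, the initial state of the stationary limit model is outside $\cS_k$ with probability at most $\frac54m_{k+1}^{-\gamma}$. If it is in $\cS_k$, then by \eqref{agree} the limit model agrees with $\cA_k$ for $n_k$ steps, except with probability $3n_k/m_{k+1}$. The distance between the laws of $(Y_1,\dots,Y_{n_k})$ under $\PP_\theta$ and under $\PP_{\theta'}$ is therefore at most
\[
24/m_k+\|\pi_\theta-\pi_{\theta'}\|+Cm_{k+1}^{-\gamma}+Cm_{k+1}^{-1/2}.
\]
This tends to zero as $k\to\infty$, uniformly over such pairs.

The events $\{|T_{n_k}-\theta|<m_k^{-3}/2\}$ and $\{|T_{n_k}-\theta'|<m_k^{-3}/2\}$ are disjoint, and changing $\omega_k$ preserves $\nu$. Hence
\[
\int\PP_\theta\big(|T_{n_k}-\theta|\ge m_k^{-3}/2\big)\,\nu(d\theta)\ge\tfrac12-o(1).
\]
By the reverse Fatou lemma, there is a $\theta$ at which the upper limit of the integrand is at least $1/2$. Finally $\log n_k\sim N_k/16$, so that $m_k^{-3}/2=N_k^{-3D}/2\ge(\log n_k)^{-4D}$ for large $k$. This proves (2). \qed

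\end{document}
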